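\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\LM}{\mathbf{L}}
\newcommand{\Sin}{\mathbf{S}_{\mathrm{in}}}
\newcommand{\Sout}{\mathbf{S}_{\mathrm{out}}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}

\title{The exact Karhunen--Lo{\`e}ve transform of a large batch of blocks\\
is a single convolution}
\author{Claude}
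\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the exact Karhunen--Lo\`eve transform (KLT) of any
source has a fast algorithm when it is applied to sufficiently many
blocks at once. For every block length $N$ there is a batch size
$K=\exp(O(\log^{3}N\log\log N))$ for which $K$ copies of the KLT
form a submatrix of one circulant of order at most $456NK$. The
transform therefore factors into two fixed Fourier cores and one
diagonal correction, which alone depends on the source, and costs
$O(N\log^{3}N\log\log N)$ exact operations per block. With a batch
of size $\exp(O(\log^{5}N))$ the cores can be Walsh--Hadamard
transforms, leaving at most $456$ multiplications per sample in all.
For the AR(1) family this number of source-dependent
multiplications is optimal up to a constant factor. AR(1) sources
also gain from shorter batches: the separable KLT of one $N\times N$
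image needs only $(\log N)^{2/3+o(1)}$ such multiplications per
pixel. The results are asymptotic, and they leave open whether a
single block can be transformed exactly in $O(N\log N)$ operations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The discrete cosine transform (DCT) of Ahmed, Natarajan, and
Rao~\cite{anr1974} took the place of the KLT in transform coding
because it is fixed and has fast algorithms~\cite{chen1977}. The KLT
changes with the source, and in general it has no structure at all,
since every orthogonal matrix is the KLT of some covariance.

Autoregressive sources are an exception. Reznik recently factored
their KLTs recursively~\cite{reznikdirect,reznikarp}, and mapped the
AR(1) KLT $\W_N(\rho)$ onto fixed DCT cores followed by two
corrections of Cauchy form that hold all the dependence on
$\rho$~\cite{reznikexact}. A similar factorization underlies the
DCT+ transforms of Ref.~\cite{dctplus}. In the accounting of
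Ref.~\cite{reznikexact}, the corrections are the price of adapting
to the source. That price is linear in $N$ if an error is tolerated,
but the exact realizations given there use about $N^{2}/2$
multiplications. Exact algorithms for Cauchy and Vandermonde
matrices~\cite{borodin1974,gerasoulis1988} reduce this to
$O(N\log N)$ multiplications that depend on $\rho$, among
$O(N\log^{2}N)$ operations, and van der Hoeven~\cite{hoeven2016}
saves a factor $\log\log N$ in the latter count.

This leaves two questions. Can the price of adaptation be made
linear with no error at all? And is the autoregressive model needed?
For one block the model cannot simply be dropped, because a general
KLT has $N(N-1)/2$ parameters. But the setting of
Ref.~\cite{reznikexact} is a transform that is designed once and
then used on block after block. The map actually computed is
$\I_K\otimes\W_N$ with $K$ large, and its flow graph is free to mix
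different blocks. We show that for such flow graphs the price is
linear and no model is needed.

The result (Theorem~\ref{thm:main}) is the exact factorization
\begin{equation}
\I_K\otimes\W_N\;=\;\Sout\,\F_P^{-1}\,\D_P(\W_N)\,\F_P\,\Sin^{T},
\qquad P\le456\,NK,
\label{eq:mainres}
\end{equation}
for a batch size $K$ that is at most quasi-polynomial in $N$. Here
$\Sin^{T}$ writes the samples into fixed positions of an array of
length $P$, and $\Sout$ reads fixed positions. The core $\F_P$ is a
discrete Fourier transform (DFT) or a Walsh--Hadamard transform. The
correction $\D_P$ is \emph{diagonal}, and nothing else depends on
the source. Thus every KLT is, in bulk, a circular filter between
two interleavers. For AR(1) sources we also obtain a tradeoff
between the batch size and the price of adaptation
(Theorem~\ref{thm:ar}).

The idea is as follows. A convolution can multiply one vector by an
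$N\times N$ matrix if it is given an empty coordinate, or
\emph{register}, of size $N$ in which to write the answer. An array
with an empty register is only a fraction $1/N$ full. We therefore
provide $N$ registers and let different blocks use different ones. A
constant fraction of all positions have exactly one empty register,
so the array can be filled to constant density. Disjoint registers
would make the array exponentially long, and its Fourier transform
would cancel the gain. We let the registers overlap, and replace
``empty'' by ``close to zero'' in a norm whose balls grow slowly
enough to absorb the interference. All $N$ registers then fit into
$O(\log^{3}N)$ coordinates.

The closest earlier results belong to rectangular matrix
multiplication, since \eqref{eq:mainres} multiplies an $N\times N$
matrix by an $N\times K$ matrix. Lotti and Romani~\cite{lotti1983}
showed that, for every $\varepsilon>0$, this takes
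$O(N^{1+\varepsilon})$ operations per column once $K$ is a large
enough power of $N$. Bounds on exponents leave a factor $N^{o(1)}$
undetermined, and that factor is the subject here: we replace it by
a constant for multiplications and, in the same algorithm, by a
power of $\log N$ for all operations. We claim no new exponent.
Bounds of comparable precision are classical for the opposite shape,
with two long sides and one short
one~\cite{brockett1976,coppersmith1982}. Several ingredients are
borrowed. The search for an empty coordinate is implicit in the
construction of Coppersmith and Winograd~\cite{cw1990}. Embedding
many matrix products in one convolution is the method of Cohn,
Kleinberg, Szegedy, and Umans~\cite{cohn2003,cksu2005}. The
overlapping registers form a design of the kind used by Nisan and
Wigderson~\cite{nw1994}, and they play a role similar to that of the
nearly orthogonal directions in the Ruzsa--Szemer\'edi graphs of
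Fischer et al.~\cite{fischer2002}.

Sec.~\ref{sec:background} sets out the cost model and the facts we
need about the AR(1) KLT. Sec.~\ref{sec:shifts} constructs the
registers, and Sec.~\ref{sec:fact} derives \eqref{eq:mainres} from
them. Sec.~\ref{sec:counts} gives operation counts and a lower
bound, Sec.~\ref{sec:short} turns to shorter batches, and
Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:background}

\subsection{Notation and cost model}

We write $[n]=\{1,\dots,n\}$ and $\TT=\mathbb{R}/\ZZ$. Logarithms
are to base two. A \emph{selection matrix} is a matrix whose rows
are distinct rows of an identity matrix.

Let $G$ be an abelian group of order $P$, and let $\F_P$ be its
character table. This is the unnormalized DFT if $G$ is cyclic, and
the Walsh--Hadamard matrix, with entries $\pm1$, if $G$ is a power
of $\ZZ/2\ZZ$. The circulant of a function $g$ on $G$ satisfies the
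convolution theorem
\begin{equation}
\big[g(z-x)\big]_{z,x\in G}=\F_P^{-1}\,\mathrm{diag}(\F_Pg)\,\F_P .
\label{eq:conv}
\end{equation}

Algorithms are acyclic flow graphs of additions, subtractions, and
multiplications by constants, in exact real or complex arithmetic.
As in Ref.~\cite{reznikexact}, wiring and the offline computation of
constants are not counted. A \emph{realization} of a family of
matrices is one flow graph that computes each member of the family
when some designated multipliers are set appropriately. We call
these multipliers \emph{adaptive}. Their number is the price of
adaptation.

An exponent $\gamma>0$ is \emph{admissible} if the DFT of every
length $n\ge2$ has a flow graph with $O(n\log^{\gamma}n)$
operations. The value $\gamma=1$ is classical~\cite{bluestein1970}.
Values below one, beginning with $1-10^{-13}$, were obtained
recently~\cite{openai2026,yao2026}.

\subsection{The AR(1) transform}

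Let $\W_N(\rho)$, $0<\rho<1$, be the orthogonal matrix whose rows
are the eigenvectors of $[\rho^{|i-j|}]_{i,j=0}^{N-1}$, in order of
decreasing eigenvalue. The following facts are needed only in
Secs.~\ref{sec:lower} and~\ref{sec:short}.

\begin{proposition}[Reznik~\cite{reznikdirect,reznikexact}]
\label{prop:ar}
\leavevmode
\begin{enumerate}
\item[(a)] Row $m$ of $\W_N(\rho)$ has entries
$c_m\sin(\omega_m(t+1)+\theta_m)$, $t=0,\dots,N-1$, for real numbers
$c_m,\omega_m,\theta_m$ depending on $\rho$.
\item[(b)] Let $N=2M$. Up to an orthogonal butterfly on the right
and a permutation on the left, both independent of $\rho$,
$\W_N(\rho)$ is the direct sum of two orthogonal matrices. Their
rows are the eigenvectors of $\LM+(1-\rho)e_0e_0^{T}$, where $e_0$
is the first unit vector and $\LM$ is one of two fixed symmetric
tridiagonal matrices of order $M$ with off-diagonal entries $-1$.
\end{enumerate}
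\end{proposition}

\section{Overlapping registers}
\label{sec:shifts}

Fix $N\ge2$, and put
\begin{equation}
p=\frac{1}{8N},\qquad h=\lceil\log 8N\rceil ,
\label{eq:ph}
\end{equation}
so that $p\ge2^{-h}$. A \emph{separated system} in a finite abelian
group $G$ consists of sets $X_a\subseteq G$ and shifts
$u_{a,i}\in G$, for $a,i\in[N]$, with the following property.
Whenever $x\in X_a$, $y\in X_c$, and $b,i,i'\in[N]$,
\begin{equation}
y+u_{c,i}=x+u_{b,i'}
\quad\Longrightarrow\quad
b=a,\ \text{ and if also } c=a \text{ then } i=i'.
\label{eq:sep}
\end{equation}
Its \emph{density} is $\sum_a|X_a|/|G|$. One should think of $X_a$
as the positions at which register $a$ is the only empty one, and of
$u_{a,i}$ as writing the label $i$ into that register. We need
systems of constant density in small groups. We first give a general
criterion, and then meet it in two kinds of groups.

\subsection{A criterion for separation}

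Let $\Gamma$ and $H$ be both finite powers of $\TT$, or both finite
powers of $\ZZ/2\ZZ$, with their uniform probability measures. For
$v\in H$, let $|v|$ be the sum of the distances of the coordinates
of $v$ from the nearest integer in the first case, and the Hamming
weight in the second. In both cases $|v|=|-v|$ and the triangle
inequality holds. Let $V(R)$ be the measure of the ball
$\{v\in H:|v|\le R\}$.

\begin{lemma}[Separation]
\label{lem:criterion}
Let $G$ be a finite subgroup of $\Gamma$. For $a\in[N]$, let
$\varphi_a:\Gamma\to H$ be a continuous surjective homomorphism and
$\lambda_a:H\to G$ a map. Suppose that, for some $R,\delta\ge0$:
\begin{enumerate}
\item[(i)] $V(R)\ge p$ and $V(R+2\delta)\le2p$;
\item[(ii)] $|\varphi_a(\lambda_a(v))-v|\le\delta$ and
$|\varphi_b(\lambda_a(v))|\le\delta$ for all $v\in H$ and $b\ne a$;
\item[(iii)] for uniform $x\in\Gamma$ and $b\ne a$, the conditional
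probability of $|\varphi_b(x)|\le R+2\delta$ given $\varphi_a(x)$ is
at most $2p$.
\end{enumerate}
Then $G$ contains a separated system of density at least $3/64$.
\end{lemma}

\begin{proof}
We first choose labels $t_0=0,t_1,\dots,t_N\in H$ at random. If $H$
is a torus, let $t_i=it$ for a uniform $t\in H$. Otherwise, let
$t_i$ be the image of the binary expansion of $i$, written with
$\lfloor\log N\rfloor+1$ bits, under a uniformly random linear map
into $H$. In either case the differences $t_n-t_{n'}$, $n\ne n'$,
all belong to a list of at most $2N$ random elements, each uniform
on $H$. Define
\[
\Omega=\big\{v\in H:\ |v|\le R,\ \ |v+t_n-t_{n'}|>R+2\delta
\text{ for all distinct } n,n'\in\{0,\dots,N\}\big\}.
\]
By (i), a given $v$ with $|v|\le R$ fails to lie in $\Omega$ with
probability at most $2N\cdot2p=1/2$. We may therefore fix labels for
which $\Omega$ has measure at least $p/2$.

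Put $u_{a,i}=\lambda_a(t_i)$ for $a,i\in[N]$, and
\[
Y_a=\big\{x\in\Gamma:\ \varphi_a(x)\in\Omega,\ \
|\varphi_b(x)|>R+2\delta\text{ for all } b\ne a\big\}.
\]
Since $\varphi_a(x)$ is uniform when $x$ is, (iii) shows that $Y_a$
has measure at least $(p/2)(1-2pN)=3/(64N)$.

Now let $x\in Y_a$, $y\in Y_c$, and $y+u_{c,i}=x+u_{b,i'}$. Set
$n=i$ if $c=a$ and $n=0$ otherwise. Likewise set $n'=i'$ if $b=a$
and $n'=0$ otherwise. By (ii), $\varphi_a(u_{c,i})$ is within
$\delta$ of $t_n$, and $\varphi_a(u_{b,i'})$ is within $\delta$ of
$t_{n'}$. Applying $\varphi_a$ to the equation and using
$|\varphi_a(x)|\le R$, we get
\begin{equation}
|\varphi_a(y)+t_n-t_{n'}|\le R+2\delta .
\label{eq:close}
\end{equation}
If $c=a$, then $\varphi_a(y)\in\Omega$, so \eqref{eq:close} forces
$n'=n=i\ne0$. Hence $b=a$ and $i'=i$. If $c\ne a$, then $n=0$ and
$|\varphi_a(y)|>R+2\delta$, so \eqref{eq:close} forces $n'\ne0$.
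Hence again $b=a$. Thus the sets $Y_a$ satisfy \eqref{eq:sep}.

Finally, let $X_a=\{g\in G:g+z\in Y_a\}$ for a uniform $z\in\Gamma$.
A common translation preserves \eqref{eq:sep}, and the expected
density is at least $3/64$. Some $z$ attains this value.
\end{proof}

\subsection{The layout}

Both constructions place the registers in the same way.

\begin{lemma}[Layout]
\label{lem:layout}
Let $L\ge4h$ be a multiple of $h$. A set $E$ of size $L^{2}/h$ has
subsets $E_1,\dots,E_N$ of size $L$ with $|E_a\cap E_b|<4h$ for all
$a\ne b$.
\end{lemma}

\begin{proof}
Take $E=[L]\times[L/h]$, and let the $E_a$ be the graphs of
independent uniformly random functions $[L]\to[L/h]$. Two of them
share at least $4h$ points with probability at most
\[
\binom{L}{4h}\Big(\frac hL\Big)^{4h}\le\Big(\frac e4\Big)^{4h}<4^{-h}.
\]
There are fewer than $N^{2}\le4^{h}$ pairs.
\end{proof}

\subsection{Cyclic groups}

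\begin{proposition}
\label{prop:cyclic}
There are two cyclic groups, of coprime orders
$\exp(O(h^{3}\log h))$, each of which contains a separated system of
density at least $3/64$.
\end{proposition}

\begin{proof}
Put $w=80h$, and apply Lemma~\ref{lem:layout} with $L=hw$, so that
$|E|=hw^{2}$. Split each $E_a$ into $h$ sets $E_{a,1},\dots,E_{a,h}$
of size $w$. Assign distinct primes $m_e>w^{2}$ to the elements
$e\in E$, and let
\[
\Gamma=\TT^{E},\qquad
G=\prod_{e\in E}\big(m_e^{-1}\ZZ\big)/\ZZ,\qquad
H=\TT^{h},\qquad
\varphi_a(x)=\Big(\sum_{e\in E_{a,l}}x_e\Big)_{l\in[h]} .
\]
The group $G$ is cyclic. To define $\lambda_a(v)$, represent each
$v_l$ in $[-\tfrac12,\tfrac12)$. For $e\in E_{a,l}$, set coordinate
$e$ to a multiple of $1/m_e$ nearest to $v_l/w$. Set all coordinates
outside $E_a$ to zero. We check the hypotheses of
Lemma~\ref{lem:criterion} with $\delta=1/32$.

(i) By continuity, choose $R$ with $V(R)=p$. The ball of radius $R$
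in $H$ is the intersection of the cube $[-\tfrac12,\tfrac12]^{h}$
with the $\ell_1$ ball of radius $R$. Hence
\[
2^{-h}\le V(R)\le\frac{(2R)^{h}}{h!}\le\Big(\frac{2eR}{h}\Big)^{h},
\]
which gives $R\ge h/(4e)>h/11$. For $\beta\ge1$, the ball of radius
$\beta R$ lies in the $\beta$-fold dilate of the ball of radius $R$,
so $V(\beta R)\le\beta^{h}V(R)$. Therefore
\[
V(R+2\delta)\le\Big(1+\frac{11}{16h}\Big)^{h}p\le e^{11/16}p<2p .
\]

(ii) Before rounding, $\varphi_a(\lambda_a(v))=v$. For $b\ne a$,
fewer than $4h$ nonzero coordinates, each of size at most $1/(2w)$,
enter $\varphi_b(\lambda_a(v))$, so its norm is at most $2h/w$.
Rounding changes at most $hw$ coordinates by at most $1/(2w^{2})$
each. A coordinate enters at most one of the $h$ sums of a given
register, so both errors grow by at most $h/(2w)$. In total they are
at most $5h/(2w)=\delta$.

(iii) Since $w>4h$, each of the $2h$ sums in $(\varphi_a,\varphi_b)$
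contains a coordinate that occurs in none of the others. This
homomorphism is thus onto $H^{2}$, so $\varphi_a(x)$ and
$\varphi_b(x)$ are independent and uniform. Now use (i).

The first $w^{2}+2|E|=O(h^{3})$ primes contain two disjoint choices
of $(m_e)_{e\in E}$. These primes have size $h^{O(1)}$, so both
choices give $\log|G|=O(h^{3}\log h)$.
\end{proof}

\subsection{Binary groups}

\begin{proposition}
\label{prop:binary}
For some $d=O(h^{5})$, the group $(\ZZ/2\ZZ)^{d}$ contains a
separated system of density at least $3/64$.
\end{proposition}

\begin{proof}
Put $\ell=1040h$, and apply Lemma~\ref{lem:layout} with
$L=h\ell^{2}$, so that $d=|E|=h\ell^{4}$. Let
$G=\Gamma=(\ZZ/2\ZZ)^{E}$ and $H=(\ZZ/2\ZZ)^{L}$. After ordering
each $E_a$, let $\varphi_a$ be restriction to $E_a$ and $\lambda_a$
extension by zero. Hypothesis (ii) of Lemma~\ref{lem:criterion}
holds with $\delta=4h$.

To control the growth of balls, write $f(k)=2^{-L}\binom Lk$, so
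that $V(k)=\sum_{i\le k}f(i)$. Suppose that $k\le L$ and
$V(k)\ge2^{-h}$. Hoeffding's inequality, $V(L/2-t)\le e^{-2t^{2}/L}$,
gives $k\ge L/2-h\ell$. For $k-\ell\le k'\le k$ it follows that
\[
\frac{f(k'-1)}{f(k')}=\frac{k'}{L-k'+1}
\ge\frac{L/2-2h\ell}{L/2+3h\ell}\ge1-\frac{10}{\ell}.
\]
Thus $f(k-i)\ge f(k)/2$ for $0\le i\le\ell/20$. Summing gives
$V(k)\ge\ell f(k)/40$, that is,
\begin{equation}
V(k-1)\ge\Big(1-\frac{40}{\ell}\Big)V(k).
\label{eq:step}
\end{equation}
Let $k_0$ be the least integer with $V(k_0)>2p$, and put
$R=k_0-13h$. Since $(1-40/\ell)^{13h}\ge1/2$, we can apply
\eqref{eq:step} $13h$ times starting from $k_0$, with $V$ staying
above $p\ge2^{-h}$ throughout. Hence $V(R)\ge p$, while
$V(R+12h)\le V(k_0-1)\le2p$. This proves (i).

For (iii), conditioning on $\varphi_a(x)$ fixes fewer than $4h$ bits
of $\varphi_b(x)$. Replacing them by fresh random bits makes
$\varphi_b(x)$ uniform and changes its weight by less than $4h$. The
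conditional probability of $|\varphi_b(x)|\le R+8h$ is therefore at
most $V(R+12h)\le2p$.
\end{proof}

\section{The exact factorization}
\label{sec:fact}

We use two separated systems, one for the row index of the matrix
and one for its column index. The first makes a filter tap agree
with the register of the input, and the second makes it agree with
the register of the output.

\begin{theorem}[Factorization of a batch]
\label{thm:main}
For every $N\ge2$ there are integers $K\ge1$ and $P\le456NK$, and
$NK\times P$ selection matrices $\Sin,\Sout$, such that every
$N\times N$ matrix $\A$ satisfies
\begin{equation}
\I_K\otimes\A=\Sout\,\F_P^{-1}\,\D_P(\A)\,\F_P\,\Sin^{T}.
\label{eq:factor}
\end{equation}
Here $\D_P(\A)$ is diagonal, depends linearly on $\A$, and has
entries of magnitude at most $N^{3}\max_{i,j}|A_{ij}|$. The core may
be chosen to be either
\begin{enumerate}
\item[(a)] the DFT, with $\log P=O(h^{3}\log h)$, or
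\item[(b)] the Walsh--Hadamard matrix, with $\log P=O(h^{5})$,
\end{enumerate}
where $h=\lceil\log8N\rceil$. In both cases $K\le P$.
\end{theorem}

\begin{proof}
Take separated systems $(X_a,u_{a,i})$ in $G_1$ and
$(X'_a,u'_{a,j})$ in $G_2$, each of density at least $3/64$. In case
(a) they come from Proposition~\ref{prop:cyclic}, and
$G=G_1\times G_2$ is cyclic. In case (b) both come from
Proposition~\ref{prop:binary}. Put $P=|G|$.

The blocks of the batch are indexed by the triples $(a,x,x')$ with
$a\in[N]$, $x\in X_a$, and $x'\in X'_a$. Number the registers of
each system so that $|X_a|$ and $|X'_a|$ are nonincreasing in $a$.
By Chebyshev's sum inequality, the number of blocks is
\[
K=\sum_a|X_a||X'_a|\ge\frac1N\Big(\frac{3}{64}\Big)^{2}P
\ge\frac{P}{456N}.
\]
Place input $j$ of block $(a,x,x')$ at position
$(x,\;x'+u'_{a,j})\in G$. Read output $i$ of block $(c,y,y')$ from
position $(y+u_{c,i},\;y')$. These rules define $\Sin$ and $\Sout$,
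and they do not involve $\A$. Let $\C$ be the circulant of the
filter
\begin{equation}
g=\sum_{b,\,i',\,j'\in[N]}A_{i'j'}\,
\mathbf{1}_{(u_{b,i'},\;-u'_{b,j'})},
\label{eq:filter}
\end{equation}
where $\mathbf{1}_z$ is the unit impulse at $z\in G$.

The entry of $\C$ that links the two positions above is the sum of
$A_{i'j'}$ over all triples $(b,i',j')$ with
\begin{equation}
y+u_{c,i}=x+u_{b,i'},
\qquad
x'+u'_{a,j}=y'+u'_{b,j'} .
\label{eq:collide}
\end{equation}
By \eqref{eq:sep}, the first equation gives $b=a$. The second has
the same form with the roles of $a$ and $c$ exchanged, so it gives
$b=c$. Now $a=c$, and \eqref{eq:sep} also gives $i'=i$ and $j'=j$.
Then \eqref{eq:collide} reads $y=x$ and $y'=x'$. Consequently the
entry is zero if the blocks differ. If they coincide, the only
solution is $(b,i',j')=(a,i,j)$, and the entry is $A_{ij}$.

This proves $\Sout\C\,\Sin^{T}=\I_K\otimes\A$, and \eqref{eq:conv}
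gives \eqref{eq:factor} with $\D_P(\A)=\mathrm{diag}(\F_Pg)$. For
$\A=\I_N$ the product is invertible, so no two inputs share a
position and neither do two outputs. Thus $\Sin$ and $\Sout$ are
selection matrices, and $NK\le P$. The bound on the entries of
$\D_P(\A)$ holds because \eqref{eq:filter} has $N^{3}$ terms.
\end{proof}

\begin{remark}[Dynamic range]
The factorization uses no limiting process and no polynomial
interpolation. After scaling, both cores are unitary. If $\A$ is
orthogonal, the signal between any two factors therefore has norm at
most $N^{3}$ times that of the input.
\end{remark}

\section{The price of adaptation}
\label{sec:counts}

\subsection{Operation counts}

\begin{corollary}[The KLT of any source]
\label{cor:counts}
Let $N\ge4$. The family of all matrices $\I_K\otimes\W_N$, with
$\W_N$ orthogonal of order $N$, has the following exact
realizations.
\begin{enumerate}
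\item[(a)] For some $K=\exp(O(\log^{3}N\log\log N))$: at most $456N$
adaptive complex multiplications per block, among
$O\big(N(\log^{3}N\log\log N)^{\gamma}\big)$ operations per block,
for any admissible $\gamma$.
\item[(b)] For some $K=\exp(O(\log^{5}N))$: at most $456N$ real
multiplications of any kind and $O(N\log^{5}N)$ real additions and
subtractions per block.
\end{enumerate}
For every larger batch the counts per block are at most doubled.
\end{corollary}

\begin{proof}
The selection matrices in \eqref{eq:factor} are wiring, and the
diagonal costs $P\le456NK$ multiplications. In case (a) the cores
cost $O(P\log^{\gamma}P)$ operations. In case (b),
$\F_P^{-1}=\F_P/P$, and the factor $1/P$ can be moved into the
diagonal, which is real. Each core is then $P\log P$ additions and
subtractions. A larger batch is split into groups of $K$ blocks, the
last group being padded with zeros.
\end{proof}

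In case (b) the flow graph consists of sum/difference butterflies
and a single layer of multipliers. Within one block,
Ref.~\cite{reznikexact} finds only one multiplication-free butterfly
stage to exploit, and it halves the dense count. Butterflies between
blocks reduce the count from quadratic to linear.
Table~\ref{tab:ops} compares the realizations. For AR(1) sources
with classical FFTs, Corollary~\ref{cor:counts} improves the number
of multiplications but not the total number of operations.

\begin{table}[t]
\caption{Counts per sample for exact realizations of the KLT, with
classical FFTs ($\gamma=1$). The symbol $\widetilde O$ hides powers
of $\log\log N$.}
\label{tab:ops}
\centering
\small
\begin{tabular}{llccc}
\toprule
Realization & source & batch & adaptive mult. & all operations\\
\midrule
Dense & any & 1 & $N$ & $2N-1$\\
Merged branches~\cite{reznikexact} & AR(1) & 1 & $N/2$ & $N$\\
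Product tree~\cite{borodin1974,gerasoulis1988} & AR(1) & 1
 & $O(\log N)$ & $O(\log^{2}N)$\\
\midrule
Theorem~\ref{thm:ar} & AR(1) & $N$
 & $\widetilde O(\log^{2/3}N)$ & $\widetilde O(\log^{5/3}N)$\\
Corollary~\ref{cor:counts}(a) & any & $\exp\widetilde O(\log^{3}N)$
 & $\le456$ & $\widetilde O(\log^{3}N)$\\
Corollary~\ref{cor:counts}(b) & any & $\exp O(\log^{5}N)$
 & $\le456$ & $O(\log^{5}N)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A matching lower bound}
\label{sec:lower}

A constant number of adaptive multiplications per sample is
necessary at every batch size, even for switching between two AR(1)
sources.

\begin{proposition}
\label{prop:lower}
Let $N=2M$, $K\ge1$, and let $\rho\ne\rho'$ lie in $(0,1)$. Every
realization of the pair $\I_K\otimes\W_N(\rho)$,
$\I_K\otimes\W_N(\rho')$ has at least $2\lfloor N/4\rfloor K$
adaptive multipliers.
\end{proposition}

\begin{proof}
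Changing one multiplier of an acyclic flow graph changes its matrix
by rank at most one. It is therefore enough to show that
$\W_N(\rho)\W_N(\rho')^{T}-\I_N$ has rank at least
$2\lfloor M/2\rfloor$. By Proposition~\ref{prop:ar}(b), the product
is, after the same permutation of rows and columns, a direct sum of
two matrices $[v_i^{T}v'_j]$. Here $(\nu_i,v_i)$ and $(\nu'_j,v'_j)$
are the eigenpairs of $\LM+(1-\rho)e_0e_0^{T}$ and
$\LM+(1-\rho')e_0e_0^{T}$. Subtracting the two eigenvalue equations
gives
\[
(\nu_i-\nu'_j)\,v_i^{T}v'_j
=(\rho'-\rho)\,(e_0^{T}v_i)\,(e_0^{T}v'_j).
\]
A symmetric tridiagonal matrix with nonzero off-diagonal entries has
simple eigenvalues, and its eigenvectors have nonzero first entries.
So the right side is nonzero, and $[v_i^{T}v'_j]$ is a Cauchy matrix
with nonzero row and column scalings. All its minors are nonzero.
Its upper right square submatrix of order $\lfloor M/2\rfloor$
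avoids the diagonal, and so stays nonsingular when the identity is
subtracted.
\end{proof}

\section{Shorter batches: the AR(1) source}
\label{sec:short}

A short batch supports Theorem~\ref{thm:main} only for matrices of
small order. We therefore reduce the AR(1) KLT to a few layers of
small dense matrices. The reduction is the product tree of Borodin
and Moenck~\cite{borodin1974} with a large branching factor,
evaluated in the Fourier domain as in van der
Hoeven~\cite{hoeven2016}. We include the proof because we need the
shape of the factors.

\begin{lemma}[Reduction to small blocks]
\label{lem:tree}
Let $k\ge2$ be a power of two. Then $\W_N(\rho)$ is a product of
$O(1+\log N/\log k)$ complex matrices with $O(N)$ rows and columns,
each of which is
\begin{enumerate}
\item[(1)] a zero--one matrix with $O(N)$ nonzero entries, or
\item[(2)] a direct sum of DFTs or inverse DFTs, or
\item[(3)] block diagonal, with square blocks of order at most $k$.
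\end{enumerate}
Only the entries of the blocks in (3) depend on $\rho$.
\end{lemma}

\begin{proof}
The three classes are closed under transposition, so we may factor
the map $x=\W_N(\rho)^{T}y$. Let $N'$ be the least power of two with
$N'\ge2N$. By Proposition~\ref{prop:ar}(a), each row of $\W_N(\rho)$
is a sum of two geometric sequences. Hence
$x_t=\sum_{r=1}^{N'}\eta_rz_r^{t}$, where the $z_r$ are design
constants and each $\eta_r$ is a constant multiple, possibly zero,
of one entry of $y$. Forming the $\eta_r$ takes one factor of type
(1) and one diagonal factor. In terms of power series,
\[
\sum_{t<N}x_t\xi^{t}\equiv\sum_{r=1}^{N'}\frac{\eta_r}{1-z_r\xi}
\pmod{\xi^{N}} .
\]
We add these fractions along a fixed tree. A node with $n$ leaves
holds a numerator $f$ of degree below $n$. Its denominator
$d=\prod(1-z_r\xi)$, taken over those leaves, is known at design
time.

Merging $k$ nodes $f_j/d_j$, each with $n$ leaves, gives the
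numerator $\sum_jq_jf_j$, where $q_j=\prod_{i\ne j}d_i$ has degree
below $kn$. Write $q_j=\sum_{l=0}^{k-1}\xi^{ln}q_{lj}$ with
$\deg q_{lj}<n$. Then
\begin{equation}
\sum_jq_jf_j=\sum_{l=0}^{k-1}\xi^{ln}g_l,
\qquad g_l=\sum_{j}q_{lj}f_j,\qquad \deg g_l<2n .
\label{eq:merge}
\end{equation}
Evaluate the $f_j$ at the $2n$-th roots of unity by padding and
DFTs. At each root $\zeta$, multiply by the $k\times k$ matrix
$[q_{lj}(\zeta)]$. Recover the $g_l$ by inverse DFTs, and add them
with the shifts in \eqref{eq:merge}. Over a whole level of the tree,
these steps are $O(1)$ factors of the stated types and sizes. There
are $\lceil\log N'/\log k\rceil$ levels, the last possibly with a
smaller branching factor.

At the root we multiply by the known series $1/d$ modulo $\xi^{N}$.
This takes padding, a DFT of length $2N$, a diagonal factor, an
inverse DFT, and truncation.
\end{proof}

\begin{theorem}[Batch size and price]
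\label{thm:ar}
Let $N\ge2$ and $K\ge16$, and put
\begin{equation}
s=1+\Big(\frac{\log\log K}{\log K}\Big)^{1/3}\log N .
\label{eq:s}
\end{equation}
For every admissible $\gamma$, the family $\I_K\otimes\W_N(\rho)$,
$0<\rho<1$, has an exact realization with $O(sN)$ adaptive
multiplications and $O\big(sN\log^{\gamma}(NK)\big)$ operations per
block.
\end{theorem}

\begin{proof}
Put $\tau=(\log K/\log\log K)^{1/3}$. If $K$ is below a sufficiently
large absolute constant, use Lemma~\ref{lem:tree} with $k=2$ and
apply the small blocks directly. Otherwise let
$k=2^{\lfloor c\tau\rfloor}$, where $c>0$ is a small absolute
constant. For every order $k'$ with $2\le k'\le k$, the batch size
in Theorem~\ref{thm:main}(a) has logarithm
$O(\log^{3}(8k)\log\log(8k))$, which is at most $\log K$ by the
choice of $c$. In both cases Lemma~\ref{lem:tree} has $O(s)$
factors.

Apply each factor to all $K$ vectors. Factors of types (1) and (2)
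cost $O(NK\log^{\gamma}N)$ operations, none of them adaptive. In a
factor of type (3), each block of order $k'$ acts on $K$ vectors.
If $k'=1$ we apply it directly. Otherwise we use
Theorem~\ref{thm:main}(a) on groups of vectors, padding the last
group. This takes at most $912k'K$ adaptive multiplications,
together with DFTs of total length $O(k'K)$. The orders $k'$ within
a factor sum to $O(N)$, so the factor costs $O(NK)$ adaptive
multiplications and $O(NK\log^{\gamma}(NK))$ operations.
\end{proof}

A separable transform supplies its own batch.

\begin{corollary}[One image]
\label{cor:image}
For $N\ge16$ and admissible $\gamma$, the separable AR(1) KLT
$\mathbf{X}\mapsto\W_N(\rho_1)\,\mathbf{X}\,\W_N(\rho_2)^{T}$ of a
single $N\times N$ array has an exact realization with
\[
O\big((\log N)^{2/3}(\log\log N)^{1/3}\big)
\]
adaptive multiplications per pixel, among
$O\big((\log N)^{2/3+\gamma}(\log\log N)^{1/3}\big)$ operations per
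pixel.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ar} with $K=N$ to the columns and then to the
rows.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The factorization of Ref.~\cite{reznikexact} separates the AR(1) KLT
into fixed cores and corrections that depend on the source. Over a
batch of quasi-polynomial size, such a separation exists for every
source, and the correction is a diagonal matrix with a bounded
number of entries per sample. The exact price of adaptation is then
$\Theta(N)$ multiplications per block, both for the AR(1) family and
for the family of all KLTs, and the whole transform takes $N$ times
a power of $\log N$ operations per block. For AR(1) sources, the
rows of a single image already form a batch large enough to lower
the known price by a power of $\log N$.

These statements are asymptotic. The batch sizes, and the delay they
imply, are far beyond those of any codec, and we have not tried to
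reduce the constants. Two questions remain. The first is whether a
batch of polynomial size can give a constant price per sample. The
second, which the present method does not reach, is whether the
exact AR(1) KLT can be computed in $O(N\log N)$ operations in total,
either for a single block or per block of a batch.

\end{document}
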